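\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\imag}{\operatorname{Im}}

\begin{document}

\title{The Exact Switching Density in Time-Optimal Control of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the switchings of time-optimal controls of a controllable single-input linear system with arbitrary spectrum. A recent theorem of Dalin, Ovseevich and Margaliot bounds the asymptotic switching density from below by a mean motion, for a fixed adjoint vector and under transversality and non-vanishing hypotheses. Without these hypotheses, we prove that the number of switchings on an interval of length $T$ is the integral of a local density, up to an error $o(T)$ that is uniform in the adjoint vector. The error is bounded for commensurable frequencies, and is $O(T^{\sigma/(\sigma+1)})$ for frequencies with Diophantine exponent $\sigma$. No smaller exponent holds in all dimensions. For every fixed adjoint vector the asymptotic density exists. If the dominant frequencies are rationally independent, and the dominant part is not a sum of two terms of equal amplitude, we express the density by a formula of Weyl's type and determine exactly when the mean motion bound is attained. As an application, time-optimal altitude changes in a linearized aircraft model use a bounded number of switchings.
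\end{abstract}

\section{Introduction}
The number of switchings of a bang-bang control is the number of parameters that a numerical method must find. It is also the number of times the actuator must reverse. It is therefore useful to know how this number grows with the duration of a maneuver.

Consider the system
\begin{equation}\label{eq:sys}
\dot x=Ax+bu,\qquad x(t)\in\R^n,\quad u(t)\in[-1,1],
\end{equation}
with $(A,b)$ controllable. By the maximum principle, a control that joins two given states in minimal time $T$ has the form $u=\sgn m$, where
\begin{equation}\label{eq:m}
m(t)=p^\top e^{-At}b,\qquad p\in\R^n\setminus\{0\}.
\end{equation}
Conversely, for all $p\ne0$ and $T>0$, the control $u=\sgn m$ steers $x^1=-\int_0^Te^{-At}bu\,dt$ to the origin in minimal time. Indeed, a transfer in time $T'<T$ would give $\int_0^T|m|=-p^\top x^1\le\int_0^{T'}|m|$.

For an interval $I=(t_1,t_2]$, let $N(I)$ be the number of sign changes of $m$ in $I$. These are the switchings of $u$. Write $N(T):=N((0,T])$, and let $Z(T)\ge N(T)$ be the number of distinct zeros of $m$ in $(0,T]$. If the spectrum of $A$ is real then $N(T)\le n-1$ \cite{AF}, so we assume that $A$ has a non-real eigenvalue.

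For purely imaginary spectra, linear lower bounds on $Z(T)$ were obtained in \cite{DOM1,DO}. Dalin, Ovseevich and Margaliot \cite{DOM2} treated arbitrary spectra. They fix $p$ and prove
\begin{equation}\label{eq:old}
\liminf_{T\to\infty}Z(T)/T\ge|\Omega|/\pi,
\end{equation}
where $\Omega$ is the mean motion of the dominant modes of $m$, under two hypotheses recalled in Section~\ref{sec:pre}. Ref.~\cite{DOM1} asks whether the limit exists and suggests the value $|\Omega|/\pi$. Ref.~\cite{DOM2} asks when \eqref{eq:old} is tight. There is a further issue: in a time-optimal problem, $p$ changes with the endpoints and hence with $T$. A limit taken at fixed $p$ need not describe long optimal maneuvers.

This note addresses all three points. Theorem~\ref{thm:uniform} gives an asymptotic formula for $N(I)$ that holds for every spectrum and is uniform in $p$. It therefore applies to all time-optimal controls of \eqref{eq:sys}. Theorem~\ref{thm:fixed} shows that the density exists for every fixed $p$, and removes the transversality hypothesis from \eqref{eq:old}. For rationally independent dominant frequencies, Theorem~\ref{thm:tight} evaluates the density and characterizes equality in \eqref{eq:old}, apart from two cases of equal amplitudes.

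Several earlier results are close to ours. The density of zeros of a pure cosine sum was computed by Stein \cite{Stein} for two terms, and by Kac \cite{Kac}, through Bessel integrals, for rationally independent frequencies. Soprunova \cite{Sop} expressed mean numbers of real zeros of trigonometric systems as transversal volumes on a torus. Elton, Levitin and Polterovich \cite[Thm.~1.15]{ELP} treated two cosines plus a decaying perturbation. For discrete-time linear systems, Karimov \cite{Kar} and Aghamov et al.\ \cite{ABKOP} separate rotation from scaling and use o-minimality to prove that long-run averages along a fixed orbit exist. We use the same separation, and the bare existence of the limit in Theorem~\ref{thm:fixed} is a continuous-time counterpart of their results. Our contributions are the uniform law with its sharp error exponent, the rate of convergence in all degenerate cases, and the criterion for equality.

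Section~\ref{sec:pre} collects the tools. Section~\ref{sec:main} contains the main results, Section~\ref{sec:app} an application, and Section~\ref{sec:disc} some open questions. The Appendix proves that the error exponent is sharp.

We write $\T^r=(\R/2\pi\Z)^r$, with Haar probability measure $\mu$. For vectors, $|\cdot|$ is the maximum norm, and for subsets of $\R$ it is Lebesgue measure. The letters $c,C$ denote positive constants that may change from line to line. The zero function has no sign changes.

\section{Preliminaries}\label{sec:pre}

\subsection{Dominant modes and mean motion}
The Jordan form of $A$ gives
\begin{equation}\label{eq:modes}
m(t)=\sum_\nu H_\nu t^{d_\nu}e^{\alpha_\nu t}\cos(\omega_\nu t+\phi_\nu),
\end{equation}
where $H_\nu>0$, $\omega_\nu\ge0$, the triples $(\alpha_\nu,d_\nu,\omega_\nu)$ are distinct, and $\phi_\nu\in\{0,\pi\}$ if $\omega_\nu=0$. The sum is non-empty by controllability. Let $(\alpha_*,d_*)$ be the lexicographically largest pair $(\alpha_\nu,d_\nu)$, and let $\mathcal D$ be the set of indices attaining it. Put
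\[
z(t):=\sum_{\nu\in\mathcal D}H_\nu e^{\ii(\omega_\nu t+\phi_\nu)},\qquad Q(t):=\real z(t).
\]
If $z$ has no zeros on $[0,\infty)$, its \emph{mean motion} is $\Omega=\lim_{t\to\infty}\arg z(t)/t$, with $\arg z$ continuous. The hypotheses for \eqref{eq:old} in \cite[Thm.~1]{DOM2} are:
\begin{enumerate}[(H1)]
\item $\inf_{t\ge0}\bigl(|Q(t)|+|\dot Q(t)|\bigr)>0$;
\item $z$ has no zeros on $[0,\infty)$, and $\Omega$ exists.
\end{enumerate}

\subsection{Linear flows on a torus}
Let $\beta=(\beta_1,\dots,\beta_r)$ be a basis of the additive group generated by the imaginary parts of the eigenvalues of $A$. Its entries are rationally independent, and $r=1$ means that the frequencies are commensurable. Write $\omega_\nu=l_\nu^\top\beta$ with $l_\nu\in\Z^r$, and define
\[
F(\theta,\tau):=\sum_\nu H_\nu\tau^{d_\nu}e^{\alpha_\nu\tau}\cos(l_\nu^\top\theta+\phi_\nu),\qquad(\theta,\tau)\in\T^r\times\R .
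\]
Then $F$ depends linearly on $p$, and $m(t)=F(t\beta,t)$.

Let $\delta(L)\le\pi$ be the least $\delta$ such that every point of $\T^r$ is within distance $\delta$ of $\{s\beta:|s|\le L\}$. Set
\[
E(T):=\inf_{L\ge1}\bigl(L+T\delta(L)\bigr).
\]
Kronecker's theorem gives $\delta(L)\to0$, so $E(T)=o(T)$. If $r=1$ then $\delta(L)=0$ for large $L$, so $E$ is bounded. If $r\ge2$ and, for some $\gamma,\sigma>0$,
\begin{equation}\label{eq:dioph}
|l^\top\beta|\ge\gamma|l|^{-\sigma}\quad\text{for all }l\in\Z^r\setminus\{0\},
\end{equation}
then $\delta(L)\le CL^{-1/\sigma}$ (see \cite[Thm.~D]{BGW} and \cite{Bou}). Taking $L=T^{\sigma/(\sigma+1)}$ gives $E(T)=O(T^{\sigma/(\sigma+1)})$. If $A$ has algebraic entries, then so does $\beta$, and Schmidt's theorem \cite{Sch} gives \eqref{eq:dioph} for every $\sigma>r-1$.

\subsection{Definable families}
A set or function is \emph{definable} if it is described by a first-order formula built from real constants, arithmetic, inequalities, $\exp$, and real-analytic functions restricted to compact boxes. This structure, $\R_{\rm an,exp}$, is o-minimal \cite{DM}. We use the following facts.
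\begin{enumerate}[(F1)]
\item Definable sets are Borel. In a definable family of subsets of $\R$, the number of connected components is uniformly bounded. A bounded definable function of one variable has one-sided limits everywhere \cite[Ch.~3]{vdD}.
\item Replace $\exp$ by the real powers $x\mapsto x^s$, $x>0$. The resulting smaller structure is denoted $\R_{\rm an}^{\R}$. A function on $(0,1)$ definable in it either vanishes for all small $x$, or is asymptotic to $ax^s$ as $x\to0^+$, for some $a\ne0$ and $s\in\R$ \cite{Mil}.
\end{enumerate}
A \emph{counting family} is a family of functions $f_w:\T^r\times\R\to\{0,\dots,M\}$, with $M$ independent of the parameter $w$, such that $f_w(\theta,\tau)$ is definable in $(w,\theta,\tau)$ for $\theta\in[0,2\pi]^r$. By (F1), on each line or circle parallel to a coordinate axis, $f_w$ is locally constant outside a set of at most $C$ points, with $C$ depending only on the family.

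Our two main examples, with parameter $p$, are
\begin{align*}
f(\theta,\tau)&:=\#\{\text{sign changes of }s\mapsto F(\theta+s\beta,\tau+s)\text{ in }(0,1]\},\\
g(\theta,\tau)&:=\#\{\text{sign changes of }s\mapsto F(\theta+s\beta,\tau)\text{ in }(0,1]\}.
\end{align*}
The sets being counted are finite by analyticity. They form definable families, because all trigonometric arguments are bounded. By (F1) their cardinalities are uniformly bounded, and hence definable.

\section{Main Results}\label{sec:main}
We first prove an averaging estimate for counting families, and then apply it to the switching function.

\subsection{Averaging along the flow}
Given $\delta\in[0,\pi]$ and $L\ge0$, let $h^+(\theta,\tau)$ and $h^-(\theta,\tau)$ be the maximum and the minimum of $h$ on the box $|\theta'-\theta|\le\delta$, $|\tau'-\tau|\le L$. The next lemma is a standard type of boundary estimate. See \cite{BW} for a related use of o-minimality in counting lattice points.

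\begin{lemma}\label{lem:tube}
For every counting family there is $C$ such that, for all members $h$, all $\delta,L$, and all bounded intervals $I$,
\[
\int_I\int_{\T^r}(h^+-h^-)\,d\mu\,d\tau\le C(\delta|I|+L).
\]
\end{lemma}
\begin{IEEEproof}
Pass from $h$ to $h^+$ by maximizing over one coordinate at a time. The intermediate functions form counting families, with $\delta,L$ as additional parameters. On a circle in the direction $\theta_j$, maximizing over $\theta_j$ changes the function only within distance $\delta$ of at most $C$ points. This step increases the integral by at most $C\delta|I|$. In the same way, maximizing over $\tau$ increases it by at most $CL$. Sum over the $r+1$ steps, and argue likewise for $h^-$.
\end{IEEEproof}

\begin{proposition}\label{prop:avg}
For every counting family there is $C$ with the following property. For each member $h$, the function $\bar h(\tau):=\int h(\theta,\tau)\,d\mu(\theta)$ has total variation at most $C$ on $\R$, and
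\[
\Bigl|\int_Ih(\theta_0+t\beta,t)\,dt-\int_I\bar h(t)\,dt\Bigr|\le C\,E(|I|)
\]
for all $\theta_0\in\T^r$ and all bounded intervals $I$.
\end{proposition}
\begin{IEEEproof}
The total variation of $h(\theta,\cdot)$ is uniformly bounded, and the bound passes to the average over $\theta$.

Fix $L\ge1$ and let $\delta=\delta(L)$. Given $\theta$, choose $|s|\le L$ with $\theta_0+s\beta$ within distance $\delta$ of $\theta$. Then for all $t$,
\[
h^-(\theta+t\beta,t)\le h(\theta_0+(t+s)\beta,t+s)\le h^+(\theta+t\beta,t).
\]
Integrate over $t\in I$. The integral of the middle term differs from $\int_Ih(\theta_0+t\beta,t)\,dt$ by at most $ML$. Averaging over $\theta$ and using the invariance of $\mu$ gives
\[
\int_I\!\int h^-\,d\mu\,dt-ML\le\int_Ih(\theta_0+t\beta,t)\,dt\le\int_I\!\int h^+\,d\mu\,dt+ML .
\]
The number $\int_I\bar h$ lies between the same bounds. Apply Lemma~\ref{lem:tube} and take the infimum over $L$.
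\end{IEEEproof}

The proposition holds for any vector with rationally independent entries in place of $\beta$. We shall combine it with a simple observation. If a set $S\subset\R$ has at most $M$ points in every interval $(t,t+1]$, then
\begin{equation}\label{eq:window}
\Bigl|\#(S\cap I)-\int_I\#(S\cap(t,t+1])\,dt\Bigr|\le2M .
\end{equation}
It follows that the sign changes of a trigonometric sum have a density, equal to the torus average of their number in a unit interval.

\subsection{A switching law that is uniform in the adjoint vector}
Define the \emph{local switching density} by
\[
\rho(\tau):=\int_{\T^r}g(\theta,\tau)\,d\mu(\theta).
\]
This is the density of sign changes of the trigonometric sum $s\mapsto F(s\beta,\tau)$, which is obtained from \eqref{eq:modes} by freezing all the amplitudes at time $\tau$.

\begin{theorem}\label{thm:uniform}
There is $C$, depending only on $(A,b)$, such that for every $p\ne0$ the function $\rho$ has total variation at most $C$, and for every interval $I$ of length $T$,
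\begin{equation}\label{eq:uniform}
\Bigl|N(I)-\int_I\rho(\tau)\,d\tau\Bigr|\le C\,E(T).
\end{equation}
Thus, uniformly in $p$ and in the position of $I$, the error as $T\to\infty$ is
\begin{enumerate}[(a)]
\item $o(T)$ for every $A$;
\item $O(1)$ if $r=1$;
\item $O(T^{\sigma/(\sigma+1)})$ if $r\ge2$ and \eqref{eq:dioph} holds. In particular, it is $O(T^{1-1/r+\varepsilon})$ for every $\varepsilon>0$ if $A$ has algebraic entries.
\end{enumerate}
\end{theorem}

The theorem involves all the modes of $m$, and the modes that determine $\rho(\tau)$ may change with $\tau$. Proposition~\ref{prop:sharp} in the Appendix shows that the exponents in (c) cannot be lowered independently of the dimension $n$.

\begin{IEEEproof}
The bound on the variation of $\rho=\bar g$ is part of Proposition~\ref{prop:avg}. Let $N_\theta(I)$ be the number of sign changes of $t\mapsto F(\theta+t\beta,t)$ in $I$. Then $f(\theta+t\beta,t)=N_\theta((t,t+1])$. By \eqref{eq:window} and Proposition~\ref{prop:avg},
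\begin{equation}\label{eq:Ntheta}
N_\theta(I)=\int_I\bar f(t)\,dt+O(E(T))
\end{equation}
uniformly in $p$, $\theta$ and $I$. Since $N(I)$ is the value at $\theta=0$, it suffices to prove
\begin{equation}\label{eq:freeze}
\Bigl|\int N_\theta(I)\,d\mu(\theta)-\int_I\rho(\tau)\,d\tau\Bigr|\le n-1 .
\end{equation}

Let $\varphi$ be real-analytic on $\R$. The quantity
\[
\frac1\varepsilon\int_{t_1}^{t_2}\bigl|1_{\{\varphi>0\}}(t+\varepsilon)-1_{\{\varphi>0\}}(t)\bigr|\,dt
\]
is at most the number of sign changes of $\varphi$ in $(t_1,t_2+\varepsilon]$. As $\varepsilon\to0^+$, it tends to their number in $(t_1,t_2]$. Put $\chi=1_{\{F>0\}}$, and for $v\in\R^{r+1}$ define
\[
\Delta_\varepsilon(v):=\frac1\varepsilon\int_I\int_{\T^r}\bigl|\chi((\theta,\tau)+\varepsilon v)-\chi(\theta,\tau)\bigr|\,d\mu\,d\tau .
\]
We consider three directions.
\begin{itemize}
\item For $v=(\beta,1)$, substitute $\theta+\tau\beta$ for $\theta$. Dominated convergence gives $\Delta_\varepsilon(\beta,1)\to\int N_\theta(I)\,d\mu$.
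\item For $v=(\beta,0)$, substitute $\theta+s\beta$ for $\theta$ and average over $s\in(0,1]$. Dominated convergence gives $\Delta_\varepsilon(\beta,0)\to\int_I\rho$.
\item For $v=(0,1)$, note that $F(\theta,\cdot)=\sum_\alpha P_\alpha(\tau)e^{\alpha\tau}$, with real $\alpha$ and polynomials satisfying $\sum_\alpha(1+\deg P_\alpha)\le n$. Such a function vanishes identically or has at most $n-1$ real zeros \cite[Part~V, Problem~75]{PS}. Hence $\Delta_\varepsilon(0,1)\le n-1$.
\end{itemize}
The triangle inequality and the invariance of $\mu$ give $|\Delta_\varepsilon(\beta,1)-\Delta_\varepsilon(\beta,0)|\le\Delta_\varepsilon(0,1)$. Letting $\varepsilon\to0^+$ proves \eqref{eq:freeze}. Claims (a)--(c) follow from the bounds on $E$ in Section~\ref{sec:pre}.
\end{IEEEproof}

\subsection{The asymptotic density for a fixed adjoint vector}
Let $D_Q$ be the density of the sign changes of $Q$, and $D_Q^\times$ the density of its real zeros counted with multiplicity. The proof below shows that both exist.

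\begin{theorem}\label{thm:fixed}
Fix any $p\ne0$.
\begin{enumerate}[(a)]
\item The limits $D:=\lim_{T\to\infty}N(T)/T$ and $D^0:=\lim_{T\to\infty}Z(T)/T$ exist, and $D=\lim_{\tau\to\infty}\rho(\tau)$.
\item There is $\eta=\eta(A,b,p)>0$ such that
\[
N(T)=DT+O\bigl(E(T)+T^{1-\eta}\bigr).
\]
If $r=1$ then $N(T)=DT+O(1)$.
\item We have $D_Q\le D\le D^0\le D_Q^\times$. All four are equal if the multiple zeros of $Q$ have density zero.
\item If (H2) holds then $D\ge D_Q\ge|\Omega|/\pi$.
\end{enumerate}
\end{theorem}

Part (d) is \eqref{eq:old} without (H1), and for true switchings. Under (H1) the zeros of $Q$ on $[0,\infty)$ are simple, so (c) applies. Ref.~\cite{DOM2} also shows that, under its hypotheses, the zero counts of $m$ and $Q$ differ by $O(1)$. The next example shows that in general even their densities differ.

\begin{example}
Let $m(t)=1+\cos t+e^{-t}(a+\cos\sqrt2t)$, with $|a|<1$. Then $Q=1+\cos t$, $D_Q=0$ and $D_Q^\times=1/\pi$. As $\tau\to\infty$, a passage of the flow through $\theta_1=\pi$ produces two sign changes if $a+\cos\theta_2<0$ there, and none if $a+\cos\theta_2>0$. Hence $D=\pi^{-2}\arccos a$. The decaying modes can thus place $D$ anywhere between $D_Q$ and $D_Q^\times$.
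\end{example}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
(a) Since $\rho$ has bounded variation, it has a limit at infinity, and \eqref{eq:uniform} gives the claims about $D$. By \eqref{eq:Ntheta}, also $D=\lim\bar f(\tau)$.

Define $f^0$ like $f$, but counting distinct zeros. The function $t\mapsto F(\theta+t\beta,t)$ is \eqref{eq:modes} with the phases of the oscillating terms shifted, so it is not identically zero. Hence $f^0$ is finite, and is a counting family. Proposition~\ref{prop:avg} and \eqref{eq:window} give $Z(T)/T\to\lim\bar f^0(\tau)$.

(b) For $x,y\in(0,1)$, let $G(\theta,x,y)$ be the number of sign changes in $(0,1]$ of
\[
s\mapsto\sum_\nu H_\nu x^{-d_\nu}y^{-\alpha_\nu}\cos\bigl(l_\nu^\top(\theta+s\beta)+\phi_\nu\bigr).
\]
Then $G$ is bounded and definable in $\R_{\rm an}^{\R}$, and $g(\theta,\tau)=G(\theta,1/\tau,e^{-\tau})$ for $\tau>1$. By (F1), the limit $G_\infty(\theta):=\lim_{x\to0}\lim_{y\to0}G(\theta,x,y)$ exists, and it is definable in $\R_{\rm an}^{\R}$. Let
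\[
B_{x,y}:=\{\theta:G(\theta,x,y)\ne G_\infty(\theta)\}.
\]
Since $G$ is integer-valued, dominated convergence gives $\lim_{x\to0}\lim_{y\to0}\mu(B_{x,y})=0$.

Let $\kappa(x,y)\in[0,\pi]$ be the supremum of the half-sides of closed cubes contained in $B_{x,y}$, with $\kappa=0$ for the empty set. This function is also definable in $\R_{\rm an}^{\R}$, and
\[
(\kappa/\pi)^r\le\mu(B_{x,y})\le C\kappa .
\]
For the second inequality, apply Lemma~\ref{lem:tube} to $h=1_{B_{x,y}}$ with $L=0$ and $\kappa<\delta\le\pi$, so that $h^-=0$. The case $\kappa=\pi$ is trivial.

The first inequality shows that $\kappa_0(x):=\lim_{y\to0}\kappa(x,y)$ tends to $0$ with $x$. By (F2), there is $\eta\in(0,1)$ with $\kappa_0(x)\le x^\eta$ for small $x$. The function
\[
y_0(x):=\sup\{y\le1:\ \kappa(x,y')\le\kappa_0(x)+x\text{ for all }y'\in(0,y)\}
\]
is positive and definable in $\R_{\rm an}^{\R}$. By (F2), $y_0(x)\ge x^K$ for some $K$ and all small $x$. For large $\tau$ we have $e^{-\tau}<\tau^{-K}$, and hence $\kappa(1/\tau,e^{-\tau})\le2\tau^{-\eta}$. Therefore
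\[
\rho(\tau)=\int G_\infty\,d\mu+O(\tau^{-\eta}).
\]
Integrating and using \eqref{eq:uniform} proves the first claim.

If $r=1$, let $T_0=2\pi/|\beta|$. The number of sign changes of $s\mapsto F(s\beta,\tau+s)$ in $(0,T_0]$ is a bounded, definable, integer-valued function of $\tau$. It is therefore eventually constant. At $\tau=jT_0$ it equals $N((jT_0,(j+1)T_0])$, which proves the second claim.

(c) Put $Q_\theta(s):=\sum_{\nu\in\mathcal D}H_\nu\cos(l_\nu^\top(\theta+s\beta)+\phi_\nu)$. This is a non-zero solution of a linear differential equation of order $n$, so its zeros have multiplicity less than $n$. Let $f_Q(\theta)$ count its sign changes in $(0,1]$, and let $f_Q^\times(\theta)$ count its zeros there with multiplicity. Both are counting families, so $D_Q=\int f_Q\,d\mu$ and $D_Q^\times=\int f_Q^\times\,d\mu$. As $\tau\to\infty$,
\[
\tau^{-d_*}e^{-\alpha_*(\tau+s)}F(\theta+s\beta,\tau+s)\longrightarrow Q_\theta(s)
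\]
locally uniformly in $s\in\mathbb C$. For almost every $\theta$, we have $Q_\theta(0)Q_\theta(1)\ne0$. For such $\theta$, persistence of sign changes and Hurwitz's theorem give
\[
f_Q(\theta)\le f(\theta,\tau)\le f^0(\theta,\tau)\le f_Q^\times(\theta)\qquad\text{for all large }\tau .
\]
Integration and bounded convergence give the inequalities. Finally, $D_Q^\times-D_Q$ is at most $n$ times the density of the multiple zeros.

(d) Suppose that $\arg z$ changes by at least $j\pi$ on $[0,T]$. Then it passes in order through $j$ consecutive multiples of $\pi$, and $Q=|z|\cos\arg z$ alternates in sign at those times. So $Q$ has at least $j-1$ sign changes in $(0,T]$. Divide by $T$ and use (c).
\end{IEEEproof}

\subsection{The value of the density and tightness of the mean motion bound}
If $Q$ is constant then $D=D^0=0$. Otherwise, write
\[
Q(t)=a_0+\sum_{k=1}^qa_k\cos(\omega_kt+\phi_k),\qquad q\ge1,\quad a_0\in\R,\quad a_k,\omega_k>0 .
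\]
On $\T^q$, define
\[
X_k:=a_0+\sum_{j\ne k}a_j\cos\theta_j,\qquad
Y_k:=\sum_{j\ne k}a_j\sin\theta_j,\qquad
S_k:=\sum_{j\ne k}a_j\frac{\omega_j}{\omega_k}\sin\theta_j,
\]
where $j$ ranges over $1,\dots,q$, and set
\[
V_k:=\mu\{X_k^2+Y_k^2<a_k^2\},\qquad U_k:=\mu\{X_k^2+S_k^2<a_k^2\}.
\]
If the $\omega_k$ are rationally independent and $z$ has no zeros, Weyl's theorem \cite{Weyl} states that
\begin{equation}\label{eq:weyl}
\Omega=\sum_{k=1}^q\omega_kV_k .
\end{equation}
In this subsection we take \eqref{eq:weyl} as the definition of $\Omega$, so (H2) is not needed.

Call $Q$ \emph{balanced} if it consists of exactly two terms of equal amplitude. This means that $q=1$ and $|a_0|=a_1$, or that $q=2$, $a_0=0$ and $a_1=a_2$. In both cases (H2) fails. Put
\[
e_{jk}(\psi):=\sqrt{\cos^2\psi+(\omega_j/\omega_k)^2\sin^2\psi}.
\]
We say that \emph{mode $0$ dominates} if $|a_0|\ge\sum_{j\ge1}a_j$, and that \emph{mode $k\ge1$ dominates} if
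\begin{equation}\label{eq:dom}
|a_0\cos\psi|+\sum_{j\ne k}a_je_{jk}(\psi)\le a_k\quad\text{for all }\psi .
\end{equation}
Maximizing $X_k\cos\psi+S_k\sin\psi$ shows that \eqref{eq:dom} is equivalent to $X_k^2+S_k^2\le a_k^2$ on $\T^q$. In the $(Q,\dot Q)$ plane, it says that the sum of the other modes never leaves the ellipse traced by mode $k$.

\begin{theorem}\label{thm:tight}
Suppose that $\omega_1,\dots,\omega_q$ are rationally independent.
\begin{enumerate}[(a)]
\item We have
\begin{equation}\label{eq:exact}
D_Q=\frac1\pi\sum_{k=1}^q\omega_kU_k .
\end{equation}
Moreover, $D=D^0=D_Q$ unless $q=1$ and $|a_0|=a_1$.
\item If $Q$ is not balanced, then $D\ge\Omega/\pi$, with equality if and only if some mode dominates. If mode $k$ dominates then $\pi D=\Omega=\omega_k$, where $\omega_0:=0$.
\item If (H1) holds then some mode dominates.
\end{enumerate}
\end{theorem}

We make three comments before the proof. First, (b) and (c) show that, for rationally independent frequencies, the theorem of \cite{DOM2} applies only when $\Omega$ is zero or one of the $\omega_k$. For every other value of $\Omega$, and unbalanced $Q$, the bound \eqref{eq:old} is true but strict.

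Second, \eqref{eq:exact} is Weyl's formula with circles replaced by ellipses. It is another form of the density computed by Kac \cite{Kac}, and we prove it because (b) depends on the proof. For $q\ge3$, it has a representation analogous to the Bohl--Weyl--Wintner formula \cite{Win}:
\[
U_k=\frac{a_k}{2\pi}\int_0^\infty\!\!\int_0^{2\pi}J_1(a_k\xi)\cos(a_0\xi\cos\psi)\prod_{j\ne k}J_0\bigl(a_j\xi e_{jk}(\psi)\bigr)\,d\psi\,d\xi .
\]
This is Parseval's identity for the indicator of a disc and the distribution of $(X_k,S_k)$. It is justified by Gaussian smoothing, since the integrand is $O(\xi^{-q/2})$ and the boundary circle has probability zero. If all the distinct positive frequencies of $A$ are rationally independent, then \eqref{eq:exact}, applied to the frozen sum, also evaluates $\rho(\tau)$.

Third, take $Q=\sqrt2\cos t+\cos\sqrt3t$. Here (H2) holds and $\Omega=1$, while $U_1=1/2$ and $U_2=1/3$. So $\pi D=1/2+1/\sqrt3>\Omega$, in agreement with the two-frequency formula in \cite{ELP}.

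\begin{IEEEproof}
For $q=1$ we have $U_1=V_1=1_{\{|a_0|<a_1\}}$, and all the claims follow directly from Theorem~\ref{thm:fixed}(c) and the definitions. Let $q\ge2$. On $\T^q$, put
\[
X:=a_0+\sum_ja_j\cos\theta_j,\qquad Y:=\sum_ja_j\sin\theta_j,\qquad S:=\sum_ja_j\omega_j\sin\theta_j .
\]
Along the orbit $\theta=t\omega+\phi$, we have $z=X+\ii Y$ and $\dot Q=-S$. Let $\Sigma:=\{X=0,\ \nabla X\ne0\}$. Let $\lambda$ be the surface measure on $\Sigma$ divided by $(2\pi)^q\|\nabla X\|_2$. For Borel $\varphi\ge0$, the area formula gives
\begin{align}
\int_\Sigma\varphi\,|S|\,d\lambda&=\int_{\T^q}\ \sum_{s\in(0,1]:\ \theta+s\omega\in\Sigma}\varphi(\theta+s\omega)\,d\mu(\theta),\label{eq:area1}\\
\int_\Sigma\varphi\,|a_k\sin\theta_k|\,d\lambda&=\frac1{2\pi}\int_{\T^{q-1}}\ \sum_{\theta_k:\ \theta\in\Sigma}\varphi(\theta)\,d\mu .\label{eq:area2}
\end{align}
The last sum has at most two terms, so \eqref{eq:area2} also holds for bounded $\varphi$ of either sign.

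(a) By \eqref{eq:area1} with $\varphi=1_{\{S=0\}}$, almost no orbit segment is tangent to $\Sigma$. Since $q\ge2$, almost no segment meets the finitely many critical points of $X$. Proposition~\ref{prop:avg} on $\T^q$ and Theorem~\ref{thm:fixed}(c) now give
\[
D=D^0=D_Q=D_Q^\times=\int_\Sigma|S|\,d\lambda=\sum_k\omega_k\int_\Sigma a_k\sin\theta_k\,\sgn S\,d\lambda .
\]
Fix all the angles except $\theta_k$. If $|X_k|<a_k$, put $R_k:=\sqrt{a_k^2-X_k^2}$. There are then exactly two corresponding points of $\Sigma$, and at these points
\begin{equation}\label{eq:two}
a_k\sin\theta_k=\pm R_k,\qquad S=\omega_k(S_k\pm R_k),\qquad Y=Y_k\pm R_k .
\end{equation}
Apply \eqref{eq:area2} with $\varphi=\sgn(\sin\theta_k)\sgn S$. The inner sum is $0$ if $|X_k|\ge a_k$, and otherwise equals $\sgn(S_k+R_k)-\sgn(S_k-R_k)$. Thus it is $2$ where $X_k^2+S_k^2<a_k^2$, and $0$ where $X_k^2+S_k^2>a_k^2$. Equality holds only on a null set, because for $j\ne k$ the coefficient of $\cos2\theta_j$ in $X_k^2+S_k^2$ is $a_j^2(1-\omega_j^2/\omega_k^2)/2\ne0$. This proves \eqref{eq:exact}.

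(b) Since $Q$ is not balanced, the trigonometric polynomial $X_k^2+Y_k^2-a_k^2$ is not identically zero. The same computation with $\sgn Y$ in place of $\sgn S$ therefore gives $\int_\Sigma S\sgn Y\,d\lambda=\Omega/\pi$. Hence
\begin{equation}\label{eq:gap}
D-\frac\Omega\pi=\int_\Sigma\bigl(|S|-S\sgn Y\bigr)\,d\lambda\ge0 .
\end{equation}
The inequality is strict if $SY<0$ at some point of $\Sigma$. There are three cases.

\noindent\emph{Case 1: $|a_0|\ge\sum_{j\ge1}a_j$.} Then $\Sigma$ is empty, and $D=\Omega=0$.

\noindent\emph{Case 2: $a_k\ge|a_0|+\sum_{j\ne k}a_j$ for some $k\ge1$.} Then $X_k^2+Y_k^2<a_k^2$ almost everywhere, so $V_k=1$. No mode other than $k$ can dominate.

If \eqref{eq:dom} fails, then $X_k^2+S_k^2>a_k^2$ on a non-empty open set, so $|Y_k|<R_k<|S_k|$ somewhere. At the two points \eqref{eq:two}, the signs of $Y$ are opposite and the signs of $S$ agree. So \eqref{eq:gap} is strict.

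If \eqref{eq:dom} holds, then $|S_k|\le|a_k\sin\theta_k|$ on $\Sigma$, and so $|S|=S\sgn(\sin\theta_k)$ there. Expand $S$ and integrate. The terms with $j\ne k$ vanish by the symmetry $\theta_j\mapsto-\theta_j$. The remaining term gives $D=\omega_k/\pi$ by \eqref{eq:area2}. Since $\Omega\ge\omega_kV_k=\omega_k$, equality holds in \eqref{eq:gap}.

\noindent\emph{Case 3: each of $|a_0|,a_1,\dots,a_q$ is less than the sum of the others.} Taking $\psi=0$ in \eqref{eq:dom} shows that no mode dominates. The non-zero amplitudes are the side lengths of a non-degenerate polygon. So there are $v_j=a_je^{\ii\theta_j}$, not all parallel, with $a_0+\sum_jv_j=0$. At any such $\theta$, the map $(X,Y)$ vanishes and has rank two. Hence $\theta\in\Sigma$, and $Y$ takes both signs on $\Sigma$ arbitrarily near $\theta$. It suffices to find such a polygon with $S\ne0$.

Suppose that $\real(v_i+v_j)\ne0$ for some non-parallel pair $v_i,v_j$. If $a_0=0$, this can be arranged by a rotation. Reflect both vectors in the line spanned by $v_i+v_j$. This produces another polygon of the same kind. The vector $v_i$ changes by some $w\ne0$ orthogonal to $v_i+v_j$, and $v_j$ changes by $-w$. Since $v_i+v_j$ is not vertical, $\imag w\ne0$. Thus $S$ changes by $(\omega_i-\omega_j)\imag w\ne0$, and one of the two polygons has $S\ne0$.

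It remains to treat the case where $a_0\ne0$ and $\real v_i=-\real v_j$ for every non-parallel pair. Group the $v_j$ into classes of parallel vectors. Three or more classes would force all the real parts to vanish, contradicting $a_0\ne0$. So there are two classes, and the real part is a non-zero constant on each. The vectors within each class are therefore equal, say $n_1$ copies of $v'$ and $n_2$ copies of $v''$. We have $n_1\imag v'+n_2\imag v''=0$, and $\imag v'\ne0$ because $v'$ and $v''$ are not parallel. Hence
\[
S=n_1(\bar\omega_1-\bar\omega_2)\imag v',
\]
where $\bar\omega_1,\bar\omega_2$ are the mean frequencies of the two classes. These differ by rational independence, so $S\ne0$.

(c) By Kronecker's theorem, (H1) implies that $X$ and $S$ have no common zero on $\T^q$. If $X_k^2+S_k^2=a_k^2$ at some point, a suitable choice of $\theta_k$ would produce a common zero. By connectedness, for each $k$ either \eqref{eq:dom} holds or $U_k=0$. If every $U_k$ vanishes, then $\int_\Sigma|S|\,d\lambda=0$. As $S\ne0$ on $\{X=0\}$, this set is empty, and mode $0$ dominates.
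\end{IEEEproof}

\section{An Application}\label{sec:app}
We return to the aircraft model of \cite[Ch.~3]{Son}, which is also studied in \cite{DOM2}:
\[
\dot x_1=c_1(x_2-x_1),\quad\dot x_2=x_3,\quad\dot x_3=-c_2(x_2-x_1-c_3u),\quad\dot x_4=c_4x_1 .
\]
The states are the flight path angle, the pitch angle, the pitch rate and the altitude. The $c_i$ are positive, and $c_1^2<4c_2$. The system is controllable, with eigenvalues $0,0,-\alpha\pm\ii\omega$, where $\alpha=c_1/2$ and $\omega^2=c_2-\alpha^2$. Thus
\[
m=m_0+m_1,\qquad m_0\text{ affine},\qquad m_1(t)=He^{\alpha t}\cos(\omega t+\phi),\quad H\ge0 .
\]
Here $r=1$. The local density is $\omega/\pi$ when $He^{\alpha\tau}>|m_0(\tau)|$, and zero otherwise. By Theorem~\ref{thm:uniform}, every time-optimal control of duration $T$ satisfies
\begin{equation}\label{eq:plane}
N(T)=\frac\omega\pi\,\bigl|\{t\in[0,T]:He^{\alpha t}>|m_0(t)|\}\bigr|+O(1),
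\end{equation}
with a constant that depends only on the model.

For fixed $p$ with $H>0$, this gives the rate $\omega/\pi$ found in \cite{DOM2}. However, the choice $m_0=1$, $H=e^{-\alpha(1-\vartheta)T}$ gives the rate $\vartheta\omega/\pi$ for any $\vartheta\in[0,1]$. A change of altitude has rate zero, in the following strong sense.

\begin{proposition}
The number of switchings of the time-optimal control from $x^1=(0,0,0,h)^\top$ to the origin is bounded independently of $h$.
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:plane}, we may assume that the minimal time $T$ is large. Let $\Pi$ be the spectral projection of $A$ for the eigenvalue $0$. Then $\dot m_0=-p^\top A\Pi b$. The kernel of $A$ is the $x_4$-axis, and is spanned by $A\Pi b$. So $x^1=\kappa A\Pi b$ for some scalar $\kappa$.

Since $x^1=-\int_0^Te^{-At}bu\,dt$, every function $\tilde m$ of the form \eqref{eq:m} satisfies
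\[
\kappa\,\dot{\tilde m}_0=\int_0^T\tilde mu\,dt\le\int_0^T|\tilde m|\,dt,
\]
with equality for $\tilde m=m$. Hence $\dot m_0\ne0$. Multiplying $m$ by a non-zero constant, we may assume that $m_0=t-t_0$, and then $\int_0^T|m|=|\kappa|$. By controllability, $\tilde m=\pm(t-T/2)$ is allowed. This gives $\int_0^T|m|\le T^2/4$.

Put $M_0:=\max_{[0,T]}|m_0|$ and $M_1:=He^{\alpha T}$. On $[0,T-1]$, use $|m|\ge|m_0|-\min(|m_1|,M_0)$. On $[T-1,T]$, use $|m|\ge|m_0|+|m_1|-2M_0$, together with $\int_{T-1}^T|m_1|\ge cM_1$. We obtain
\[
\int_0^T|m_0|\,dt+cM_1-CM_0\bigl(1+\log^+(M_1/M_0)\bigr)\le T^2/4 .
\]
Since $\int_0^T|m_0|\ge T^2/4$, it follows that $M_1\le CM_0$, and then that $\int_0^T|m_0|\le T^2/4+CM_0$.

Let $d:=|t_0-T/2|$. If $d\ge T/4$, then $\int_0^T|m_0|-T^2/4\ge Td/4$ and $M_0\le3d$, which is impossible for large $T$. Thus $d<T/4$ and $M_1\le CT$.

For $t\le7T/8$, we now have $He^{\alpha t}<1$, so $He^{\alpha t}>|m_0(t)|$ forces $|t-t_0|<1$. For $t\ge7T/8$, we have $|m_0(t)|\ge T/8$, so the same inequality forces $T-t\le C$. The set in \eqref{eq:plane} therefore has bounded measure.
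\end{IEEEproof}

\section{Discussion}\label{sec:disc}
The switching count of a time-optimal control is given, to first order, by the integral of the density obtained by freezing the modal amplitudes. For a fixed adjoint vector this yields an asymptotic density. For rationally independent dominant frequencies and unbalanced $Q$, the mean motion gives that density exactly when one mode dominates.

Three questions remain open here. We have not made the constant in \eqref{eq:uniform} or the exponent $\eta$ explicit. The examples in the Appendix have growing dimension, so a smaller error exponent may hold for each fixed $n$. Finally, we have not characterized equality in \eqref{eq:old} for rationally dependent frequencies.

\section*{Appendix: sharpness of the error exponent}
\begin{proposition}\label{prop:sharp}
Let $r\ge2$ and $\sigma>0$. Let $\beta\in\R^r$ have rationally independent entries, and suppose that $|l^\top\beta|\le C_0|l|^{-\sigma}$ for infinitely many $l\in\Z^r\setminus\{0\}$. For every $\varepsilon>0$, there are a controllable pair $(A,b)$ with frequency basis $\beta$ and a constant $C$ with the following property. For arbitrarily large $T$, some $p$ satisfies
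\[
\int_0^T\rho(\tau)\,d\tau\le C\qquad\text{and}\qquad N(T)\ge T^{\sigma/(\sigma+1)-\varepsilon}.
\]
If $\beta$ has algebraic entries, then $A$ can be chosen with algebraic entries.
\end{proposition}

By Dirichlet's theorem, the hypothesis always holds with $\sigma=r-1$. So the exponent $1-1/r$ cannot be lowered for any $\beta$, if $n$ is unrestricted.

\begin{IEEEproof}
Choose $\kappa>0$ with $\kappa(r-1)<\varepsilon$, and an integer $d\ge1/\kappa$. Let $-A$ be the companion matrix of the real polynomial
\[
\prod_{l'\in\Z^r,\ |l'|\le2d}(s-\ii\,l'^\top\beta)^3,
\]
and let $b$ be a cyclic vector. The functions \eqref{eq:m} are then exactly the non-zero real solutions of the differential equation with this characteristic polynomial. Rescaling time and, if necessary, changing the sign of $\beta_r$ affects only the constants. So we may assume that $\beta_r=2\pi$.

Take a large $l$ as in the hypothesis, and put
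\[
K:=|l|,\qquad\zeta:=l^\top\beta\ne0,\qquad T:=\lceil K/|\zeta|\rceil\ge K^{\sigma+1}/C_0,\qquad\delta:=T^{-\kappa}.
\]
By the pigeonhole principle, there are $\theta^0\in[0,2\pi]^{r-1}$ and at least $c\delta^{r-1}T$ integers $j\in[1,T]$ such that
\[
j\beta_i\equiv\theta_i^0+y_{ij}\pmod{2\pi},\qquad|y_{ij}|\le\delta\qquad(i<r).
\]
For these $j$, the number $\sum_{i<r}l_i(\theta_i^0+y_{ij})-\zeta j$ lies in $2\pi\Z$ and is $O(K)$. It therefore takes a single value $\xi$ on a set $J$ of at least $c\delta^{r-1}T/K$ such integers.

Let $P$ be the Taylor polynomial of $\arcsin$ of order $d$, and put
\[
G(\theta,\tau):=\sum_{i<r}l_i\bigl(\theta_i^0+P(\sin(\theta_i-\theta_i^0))\bigr)-\zeta\tau-\xi .
\]
Since $P(\sin y)=y+O(|y|^d)$, we have $|G(j\beta,j)|<w:=C_1K\delta^d$ for $j\in J$, with $C_1$ independent of $l$. For small $\varepsilon_0>0$, define
\[
F(\theta,\tau):=\cos\theta_r-1+\varepsilon_0\bigl(w^2-G(\theta,\tau)^2\bigr).
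\]
Then $m(t)=F(t\beta,t)$ is a switching function of $(A,b)$. For $j\in J$ we have $m(j)>0>m(j-1/2)$, provided that $\varepsilon_0w^2<2$. Consequently
\[
N(T)\ge\#J\ge cT^{\sigma/(\sigma+1)-\kappa(r-1)},
\]
which gives the lower bound for large $T$.

If $g(\theta,\tau)\ne0$, then $F(\theta+s\beta,\tau)=0$ for some $s\in(0,1]$. At this point $|G|\le w$ and $1-\cos(\theta_r+2\pi s)\le\varepsilon_0w^2$. The $\theta$-gradient of $G$ is bounded independently of $\tau$. So, if $\varepsilon_0$ is small enough, then
\[
|G(\theta+s_0\beta,\tau)|\le2w
\]
for one of the at most four $s_0\in[-1,2]$ with $\theta_r+2\pi s_0\in2\pi\Z$. Now $G$ is affine in $\tau$, with slope $-\zeta$. For fixed $\theta$, this confines $\tau$ to a set of measure at most
\[
16w/|\zeta|\le16C_1T\delta^d\le16C_1 .
\]
Since $g$ is bounded uniformly in $p$, Fubini's theorem gives $\int_0^T\rho\le C$.
\end{IEEEproof}

\begin{thebibliography}{99}
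\bibitem{AF} M. Athans and P. L. Falb, \emph{Optimal Control}. McGraw-Hill, 1966.
\bibitem{DOM1} O. Dalin, A. Ovseevich, and M. Margaliot, ``An application of the mean motion problem to time-optimal control,'' \emph{IEEE Control Syst. Lett.}, vol.~10, pp.~307--312, 2026. The question cited here is in Section~IV of arXiv:2502.13523.
\bibitem{DO} O. Dalin and A. Ovseevich, ``On the number of switching points in time-optimal controls of a linear system,'' \emph{Proc. Steklov Inst. Math.}, vol.~332, pp.~75--80, 2026.
\bibitem{DOM2} O. Dalin, A. Ovseevich, and M. Margaliot, ``On the asymptotic switching density in time-optimal control of linear systems,'' arXiv:2609.07431, 2026.
\bibitem{Stein} P. Stein, ``On the real zeros of a certain trigonometric function,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~31, pp.~455--467, 1935.
\bibitem{Kac} M. Kac, ``On the distribution of values of trigonometric sums with linearly independent frequencies,'' \emph{Amer. J. Math.}, vol.~65, pp.~609--615, 1943.
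\bibitem{Sop} E. Soprunova, ``Zeros of systems of exponential sums and trigonometric polynomials,'' arXiv:math/0401074, 2004.
\bibitem{ELP} D. M. Elton, M. Levitin, and I. Polterovich, ``Eigenvalues of a one-dimensional Dirac operator pencil,'' \emph{Ann. Henri Poincar\'e}, vol.~15, 2014; arXiv:1303.2185.
\bibitem{Kar} T. Karimov, ``Verification of linear dynamical systems via o-minimality of the real numbers,'' arXiv:2410.13053, 2024.
\bibitem{ABKOP} R. Aghamov, C. Baier, T. Karimov, J. Ouaknine, and J. Piribauer, ``Linear dynamical systems with continuous weight functions,'' arXiv:2405.06512, 2024.
\bibitem{BGW} J. Bourgain, F. Golse, and B. Wennberg, ``On the distribution of free path lengths for the periodic Lorentz gas,'' \emph{Comm. Math. Phys.}, vol.~190, pp.~491--508, 1998.
\bibitem{Bou} A. Bounemoura, ``Ergodization time for linear flows on tori via geometry of numbers,'' \emph{Arch. Math.}, vol.~106, 2016; arXiv:1506.06469.
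\bibitem{Sch} W. M. Schmidt, ``Simultaneous approximation to algebraic numbers by rationals,'' \emph{Acta Math.}, vol.~125, pp.~189--201, 1970.
\bibitem{DM} L. van den Dries and C. Miller, ``On the real exponential field with restricted analytic functions,'' \emph{Israel J. Math.}, vol.~85, pp.~19--56, 1994.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Mil} C. Miller, ``Expansions of the real field with power functions,'' \emph{Ann. Pure Appl. Logic}, vol.~68, pp.~79--94, 1994.
\bibitem{BW} F. Barroero and M. Widmer, ``Counting lattice points and o-minimal structures,'' \emph{Int. Math. Res. Not.}, 2014; arXiv:1210.5943.
\bibitem{PS} G. P\'olya and G. Szeg\H{o}, \emph{Problems and Theorems in Analysis II}. Springer, 1976.
\bibitem{Weyl} H. Weyl, ``Mean motion,'' \emph{Amer. J. Math.}, vol.~60, pp.~889--896, 1938.
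\bibitem{Win} A. Wintner, ``Upon a statistical method in the theory of Diophantine approximations,'' \emph{Amer. J. Math.}, vol.~55, pp.~309--331, 1933.
\bibitem{Son} E. D. Sontag, \emph{Mathematical Control Theory}, 2nd ed. Springer, 1998.
\end{thebibliography}

\end{document}
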